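# Contextual Convex Simulation Optimization: The Minimax Budget with Covariate Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much offline simulation is needed to solve a contextual problem to accuracy $\varepsilon$ at every covariate. The objective is jointly convex in $q$ decision variables and $d$ covariates. It may be nonsmooth, and its modulus of strong convexity $\mu$ may be zero. In the "optimize then predict" framework of Lin, Luo and Hong (2025), the budget is the number of covariates times the effort spent on each. We show that $\varepsilon^{-d/2}$ times the cost of solving one problem is unavoidable with the information that framework uses. For small $\mu$, this product can be beaten by a power of $\varepsilon$ if each run also reports its sensitivity to the covariate. When $q\ge d$ and $d+q\ge3$, the minimax budget is, up to constants,
$$\varepsilon^{-1-d/2}\,\min\{\mu^{-1},\ \varepsilon^{-q/(d+q)}\}\,\log(1/\varepsilon).$$
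When $d\ge2q+3$, the middle factor disappears, so strong convexity does not affect the order of the budget. The lower bound uses smooth objectives whose optimal-solution graphs nearly fill the decision–covariate space.

## 1. Introduction

A contextual simulation-optimization problem has the form
$$v(x)=\min_{\theta\in\Theta}f(\theta;x),\qquad f(\theta;x)=\mathbb E[F(\theta;x)],\tag{1}$$
with a decision $\theta\in\Theta\subset\mathbb R^q$ and a covariate $x\in\mathcal X\subset\mathbb R^d$. When decisions are needed in real time, all simulation must be finished before $x$ is revealed (Hong and Jiang 2019). One may fit a surrogate of $f$ and minimize it online, which is "predict then optimize" (PTO). One may also solve (1) at selected covariates and interpolate the solutions, which is "optimize then predict" (OTP).

Lin, Luo and Hong (2025) analyze OTP with inexact solutions. They run $T$ steps of averaged stochastic gradient descent at each of $n$ quasi-uniform covariates, for a budget $\Gamma=nT$. For smooth, strongly convex objectives with interior optima, nearest neighbors and kernel smoothing give an optimality gap of order $\Gamma^{-2/(d+2)}$, up to logarithms. Higher smoothness gives faster rates.

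Their newsvendor test problem has two features that the analysis does not use. Demand is affine in the covariate, so the cost is *jointly* convex in $(\theta,x)$. Moreover, the run that produces $\nabla_\theta F$ also produces $\nabla_xF$. Two-stage linear programs with covariates in the right-hand side share both features. This raises two questions. (1) *How much of the rate $\Gamma^{-2/(d+2)}$ survives without smoothness and strong convexity?* (2) *Must each covariate be paid for separately?*

Earlier work supplies the two factors of the product $nT$. A single problem costs $\min\{(\mu\varepsilon)^{-1},\varepsilon^{-2}\}$ runs (Nemirovski and Yudin 1983, Agarwal et al. 2012). A Lipschitz convex function of $d$ variables is approximated by order $\varepsilon^{-d/2}$ affine pieces (Dudley 1974, Bronshtein and Ivanov 1975). With exact solvers, Bemporad and Filippi (2006) interpolate the optimizers of jointly convex programs, and Rote (1992) and Giesen et al. (2012) obtain $\varepsilon^{-1/2}$ pieces for one parameter.

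Derivative observations are known to improve regression (Hall and Yatchew 2007) and simulation metamodels (Chen et al. 2013). Recent lower bounds cover simulation optimization without covariates (Du and Hong 2026) and contextual decisions learned from a given sample (Hong et al. 2026). To our knowledge, the minimax budget for (1) with joint subgradients has not been determined. We make three contributions.

First, we give an OTP algorithm that needs no smoothness, uniqueness or interiority. For fixed $\mu>0$ it attains the rate $(\Gamma/\log\Gamma)^{-2/(d+2)}$ simultaneously at all covariates. If $d\ge2q+3$, it attains this rate even for $\mu=0$.

Second, for $q\ge d$ we find the price of losing strong convexity. At $\mu=0$ the optimal effort per covariate is $\varepsilon^{-1-q/(d+q)}$, up to logarithms. This is less than the $\varepsilon^{-2}$ runs needed for one isolated problem. The decision dimension therefore enters the exponent, but changes it by less than one.

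Third, we prove lower bounds for methods that ignore covariate sensitivities, fix all runs in advance, or fix the covariates in advance.

For $q<d\le2q+1$, our bounds match for fixed $\mu>0$ but not as $\mu\to0$. We leave that range open.

Section 2 presents the model and the algorithm, and Section 3 studies the sets of inexact solutions. Section 4 proves the bounds, Section 5 returns to the newsvendor, and Section 6 concludes. Supporting proofs are in Appendices A–C.

Throughout, $D=d+q$ and $\|\cdot\|$ is the Euclidean norm. Superscripts denote coordinates. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and $q$. The accuracy $\varepsilon$ is smaller than such a constant.

## 2. The Algorithmic Framework

### 2.1. The Problem Class

Let $\Theta=[0,1]^q$, $\mathcal X=[0,1]^d$ and $\mathcal Z=\Theta\times\mathcal X$, and write $z=(\theta,x)$.

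**Assumption 1.** The function $f(\theta;x)-\frac\mu2\|\theta\|^2$ is convex on $\mathcal Z$, for a known $\mu\in[0,1]$.

**Assumption 2.** A run at $z\in\mathcal Z$ uses fresh randomness and returns $(F,G)\in\mathbb R\times\mathbb R^D$. Here $\mathbb EF=f(z)$, $\operatorname{Var}F\le1$, $\mathbb EG$ is a subgradient of $f$ at $z$, and $\mathbb E\exp(\|G\|^2)\le e$.

In particular, $f$ is 1-Lipschitz. Our algorithm uses only $G$, while the lower bounds also allow the use of $F$.

Assumption 1 covers the objectives of Lin et al. on boxes, after rescaling. If $f$ is $C^2$ and strongly convex in $\theta$, adding a large multiple of $\|x\|^2$ makes it jointly strongly convex and changes no optimality gap.

An algorithm chooses its runs adaptively and returns a decision rule $\hat\theta:\mathcal X\to\Theta$. Let $\Gamma^*(\varepsilon,\mu)$ be the smallest number of runs with which some algorithm guarantees
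$$\mathbb E\Big[\sup_{x\in\mathcal X}\big\{f(\hat\theta(x);x)-v(x)\big\}\Big]\le\varepsilon\tag{2}$$
on every instance satisfying Assumptions 1 and 2.

### 2.2. Prediction from Inexact Solutions

We let each offline problem choose its own covariate. For $y\in[-2,3]^d$, define
$$\Psi_y(z)=f(\theta;x)+\tfrac12\|x-y\|^2,\qquad e_y=\Psi_y-\min_{\mathcal Z}\Psi_y,\qquad S_y(\delta)=\{z\in\mathcal Z:e_y(z)\le\delta\}.$$
This is the parametrization of Minty (1962), and it plays the role of the projection in Dudley's construction. A uniform grid in $y$ places more covariates where $v$ bends sharply.

Let $Y$ be a uniform grid of mesh $h$ on $[-2,3]^d$ that includes the corners. Suppose that a point $(\theta_y,x_y)\in S_y(\delta)$ is available for each $y\in Y$, where $\delta\le1/2$. For $x\in[\delta,1-\delta]^d$, solve the linear program
$$\min_{\lambda\ge0}\ \sum_y\lambda_y\big(\|x-y\|^2-\|x_y-y\|^2\big)\quad\text{subject to}\quad\sum_y\lambda_y=1,\quad\sum_y\lambda_yx_y=x,\tag{3}$$
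and set $\hat\theta(x)=\sum_y\lambda_y\theta_y$. For other $x$, use the decision at the nearest point of $[\delta,1-\delta]^d$.

**Proposition 1.** *Program (3) is feasible, and the optimality gap is at most $(1+2\sqrt d)\delta+dh^2/8$ at every $x\in\mathcal X$.*

The proof is in Appendix A. Thus $n\asymp\varepsilon^{-d/2}$ inexact solutions suffice, and it remains to compute them cheaply.

### 2.3. The Algorithm

Let $Y_k$ be the grid of mesh $5\cdot2^{-k}$ on $[-2,3]^d$, and put $\delta_k=25D\,4^{-k}$. A *node* is a pair $(k,y)$ with $y\in Y_k$. Each node $(k+1,y')$ is assigned a nearest node $(k,y)$ as its parent, so that
$$\|y-y'\|^2\le\delta_k/4.\tag{4}$$
Let $K$ be the smallest integer with $(2+2\sqrt d)\delta_K\le\varepsilon/2$, so that $4^{-K}\asymp\varepsilon$. Put
$$\eta=\frac1{320(D+1)},\qquad t_k=\frac1{K-k+1}.$$
Let $\pi(\theta,x)=\theta$, and write $Q-Q$ for the set of differences of points of $Q$.

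> **Algorithm 1.**
>
> **Offline stage.** Attach the polytope $\mathcal Z$ to each node of level 0. Visit the nodes of levels $1,\dots,K$ in order of level. At a node $(l,y')$, let $Q$ be the parent's polytope, let $B=Q-Q$, and pick $z_0\in Q$.
>
> 1. *Net.* Take a maximal $\eta$-separated subset of $z_0+16B$, in the norm with unit ball $B$. Retain the points $z$ with $z+\eta B\subset\mathcal Z$.
> 2. *Reuse.* Convert the retained points $z$ into *test points*, one at a time. For $k=l-1,\dots,0$, search the earlier test points of the strict descendants of the level-$k$ ancestor. If one has its decision in $\pi(z+t_k\eta B)$, take a point of $z+t_k\eta B$ with that same decision, and stop searching. If none is found, take $z$.
> 3. *Estimate.* Estimate $f$ at this node's test points to within $\delta_l/8$, up to a common additive constant.
> 4. *Shrink.* Attach to the node the convex hull of the test points whose estimated $\Psi_{y'}$ is within $\delta_l/2$ of the smallest estimate.
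>
> Finally, choose one point from the polytope of each node of level $K$.
>
> **Online stage.** Apply (3) to these points with $\delta=\delta_K$.

If a polytope has empty interior, program (3) is infeasible, or the budget runs out, the algorithm reports a fixed decision.

By comparison of volumes, each node has at most $(1+32/\eta)^D$ test points. There are therefore at most $C2^{Kd}$ in total. Only Step 3 uses simulation, and Section 4.1 specifies how.

## 3. The Geometry of Inexact Solutions

The set $S_y(\delta)$ may be large, thin or tilted. The algorithm relies on the fact that neighboring problems have comparable sets. The proofs for this section are in Appendix B.

**Lemma 1.** *For all $y,y'$ and $\delta>0$:*

*(i) $e_y\le2e_{y'}+2\|y-y'\|^2$ on $\mathcal Z$.*

*(ii) Any $z,z'\in S_y(\delta)$ satisfy $\|x-x'\|^2\le8\delta$ and $\mu\|z-z'\|^2\le8\delta$.*

*(iii) For $0<t\le1$, the set $S_y(t\delta)$ contains a translate of $tS_y(\delta)$.*

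It follows that a bounded number of function values per node is enough to track these sets.

**Proposition 2.** *As long as the estimates in Step 3 are accurate, the polytope $Q$ attached to a node $(k,y)$ satisfies*
$$Q\subset S_y(\delta_k),\qquad S_y(\delta_k)-S_y(\delta_k)\subset16(Q-Q).\tag{5}$$

The cost of Step 3 depends on how widely the test points are spread. Partition $\mathcal Z$ into nested dyadic cubes, and let $M_k$ be the number of cubes of side $2^{-k}$ that contain a test point. Trivially $M_k\le2^{kD}$. Step 2 provides a second bound.

**Proposition 3.** *As long as the estimates in Step 3 are accurate,*
$$M_k\lesssim2^{kd}\,4^{q(K-k)}\,(K-k+2)^{2q},\qquad0\le k\le K.$$

Roughly, a block of $b^d$ neighboring problems needs only $b^{2q}$ distinct decisions. This is a saving when $d>2q$.

## 4. Optimal Budget and Convergence Rate

Write
$$\Gamma_0(\varepsilon)=\varepsilon^{-1-d/2}\log(1/\varepsilon)$$
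for the budget corresponding to the rate $(\Gamma/\log\Gamma)^{-2/(d+2)}$.

### 4.1. The Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 achieves (2) with a budget of order*

*(a) $\Gamma_0(\varepsilon)/\mu$, if $\mu>0$;*

*(b) $\Gamma_0(\varepsilon)\,\varepsilon^{-q/D}$, if $D\ge3$;*

*(c) $\Gamma_0(\varepsilon)$, if $d\ge2q+3$.*

*With an additional power of $\log(1/\varepsilon)$, part (b) also holds for $D=2$ and part (c) for $d=2q+2$.*

*Proof.* Call a pair $z,z'\in\mathcal Z$ a *link*. Make a run at a uniformly random point of the segment between them, and put $X=G^\top(z-z')$. A Lipschitz convex function on a segment is the integral of any selection of its subgradients. Hence
$$\mathbb EX=f(z)-f(z'),\qquad\mathbb E\exp\big(X^2/\|z-z'\|^2\big)\le e.$$
By Hoeffding's inequality for sub-Gaussian variables, the average of
$$\big\lceil C\|z-z'\|^2a^{-2}\log(1/\varepsilon)\big\rceil\tag{6}$$
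copies of $X$ estimates $f(z)-f(z')$ to within $a$, except with probability $\varepsilon^{2+d/2}$. This holds conditionally on all earlier runs.

Each implementation below uses at most $C(K+1)2^{Kd}$ links. Since no gap exceeds $\sqrt q$, inaccurate links contribute at most $\varepsilon/2$ to (2). If all links are accurate, Propositions 1 and 2 bound the gap by $\varepsilon/2$. It remains to count the runs on that event. We impose the resulting count as a hard cap.

*(a)* Link each test point to the point $z_0$ of its node. At level $l$, Lemma 1(ii) and (5) bound the squared length by $C\delta_l/\mu$. With $a=\delta_l/8$, the total is of order
$$\sum_{l\le K}2^{ld}(\mu\delta_l)^{-1}\log(1/\varepsilon)\asymp\Gamma_0(\varepsilon)/\mu.$$

*(b) and (c)* We share links through a multilevel sum, in the manner of Heinrich (2001). Let $[z]_k$ be the lowest corner of the dyadic cube of side $2^{-k}$ that contains $z$. For a depth $J\le K$,
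$$f(z)-f(0)=\sum_{k=1}^J\big\{f([z]_k)-f([z]_{k-1})\big\}+\big\{f(z)-f([z]_J)\big\}.$$
Estimate each link when it is first needed, and store the result. Use accuracy $a_k=2^{-(J-k)/8}\delta_K/200$ for the $k$th term and $a_J$ for the last. These errors sum to less than $\delta_K/8$.

There are at most $M_k$ links of level $k$, each of length at most $C2^{-k}$. There are at most $C2^{Kd}$ final links, each of length at most $C2^{-J}$. Rounding in (6) costs only a constant factor because $J\le K$. The budget is therefore at most
$$C\varepsilon^{-2}\log(1/\varepsilon)\Big[2^{Kd}4^{-J}+\sum_{k=1}^JM_k\,4^{-k}\,2^{(J-k)/4}\Big].\tag{7}$$

For (b), take $J=\lfloor Kd/D\rfloor$ and use $M_k\le2^{kD}$. The sum in (7) is at most
$$2^{J(D-2)}\sum_{j\ge0}2^{-j(D-9/4)}\lesssim2^{Kd}4^{-J}\asymp\varepsilon^{-d/2+d/D}.$$
Since $d/D=1-q/D$, this proves (b).

For (c), take $J=K$ and use Proposition 3. The bracket in (7) is at most
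$$C2^{K(d-2)}\sum_{j\ge0}2^{-j(d-2q-9/4)}(j+2)^{2q}\lesssim\varepsilon^{1-d/2}.$$

In the two boundary cases, give every link accuracy $\delta_K/(8(J+1))$. This removes the factor $2^{(J-k)/4}$ from (7) and multiplies the bound by $C(J+1)^2$. The two series become finite sums bounded by powers of $K$. ∎

### 4.2. The Lower Bound

A perturbation of height $\varepsilon$ that is confined to a covariate cell of width $\sqrt\varepsilon$ has a large covariate gradient, so it is easy to detect. A hard perturbation must be wide in every direction. To fit many disjoint wide perturbations along the optimal-solution graph, we make that graph wind through $\mathcal Z$.

We first reduce the problem to testing. Let
$$f_s=f_0+\sum_{i=1}^Ns_iu_i,\qquad s\in\{-1,1\}^N,$$
be smooth convex functions, where the $u_i$ have disjoint supports. A run returns
$$F=f_s(z)+\xi_0+\xi^\top z,\qquad G=\nabla f_s(z)+\xi,$$
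where $(\xi_0,\xi)$ is centered normal with covariance $c_0I$. We fix $c_0$ small enough that Assumption 2 holds whenever $\|\nabla f_s\|\le1/2$.

**Lemma 2.** *Let $N\ge16$ and $|u_i|+\|\nabla u_i\|\le\sigma$. Suppose there are covariates $x_i$ and numbers $a_i$ such that, for every $s$ and $i$, each decision with gap at most $2\varepsilon$ at $x_i$ satisfies $s_i(\theta^1-a_i)<0$. If an algorithm achieves (2) for all $f_s$ and makes at most $\Gamma$ runs in the union of the supports, then*
$$\Gamma\gtrsim N\sigma^{-2}\log N.$$
*If the covariate part of $G$ is withheld, it suffices that $|u_i|+\|\nabla_\theta u_i\|\le\sigma$.*

The proof, in Appendix C, is a change-of-measure argument of the kind used for bandits (Kaufmann et al. 2016). The next lemma constructs the graph. From now on, $r=\min\{d,q\}$.

**Lemma 3.** *There is a constant $\rho\in(0,1/4]$ with the following property. Let $b$ and $1/h$ be positive integers, put $w=bh$, and suppose that $b^rw^q\le1$. Then there are $A\in[0,1]^{q\times d}$ and $\varphi\in\mathbb R^q$ such that the graph of*
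$$\gamma(x)=\tfrac12+\tfrac14\sin\big(2\pi(bAx+\varphi)\big),\qquad x\in\mathcal X,$$
*defined coordinatewise, contains $N\gtrsim h^{-d}b^{r-d}$ points at mutual distance at least $\rho w$.*

*Proof.* Let $|\cdot|_{\mathbb T}$ denote the sup-norm distance to $\mathbb Z^q$. Let $I$ consist of the vectors in $\{0,\dots,1/h-1\}^d$ whose last $d-r$ coordinates are multiples of $b$. Then $|I|\ge h^{-d}b^{r-d}$. We first find $A$ such that
$$|wAk|_{\mathbb T}\ge\rho w\quad\text{for all }k\in I-I\text{ with }0<\|k\|_\infty<b.\tag{8}$$

If $q\le d$, let $A$ select the first $q$ coordinates. The remaining coordinates of such a $k$ vanish, and $bw\le1$. Some coordinate of $wAk$ therefore has absolute value in $[w,1-w]$, which gives (8).

If $q>d$, draw the entries of $A$ independently and uniformly from $[0,1]$. In each row, condition on all entries except one that multiplies a largest coordinate of $k$. That coordinate of $wAk$ is then uniform on an interval of length $w\|k\|_\infty$. It lies within $\rho w$ of an integer with probability at most $2\rho(w+2/\|k\|_\infty)$. The rows are independent, so (8) fails with probability at most
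$$C\rho^q\Big(b^dw^q+\sum_{k\in\mathbb Z^d\setminus\{0\}}\|k\|_\infty^{-q}\Big).$$
The series converges because $q>d$, and $b^dw^q\le1$. The probability is thus less than one for a small constant $\rho$.

By averaging over $\varphi\in[0,1]^q$, we can arrange that $|wAk+\varphi|_{\mathbb T}\le1/8$ for at least $4^{-q}|I|$ vectors $k\in I$. Take the points $(\gamma(hk),hk)$ for these $k$. If $\|k-k'\|_\infty\ge b$, the covariates are at least $w$ apart. Otherwise the decisions are at least $\rho w$ apart by (8), because $\frac14\sin2\pi t$ has slope greater than one on $[-1/8,1/8]$. ∎

**Theorem 2.** *There is a constant $\mu_0>0$ such that, for $0\le\mu\le\mu_0$,*
$$\Gamma^*(\varepsilon,\mu)\gtrsim\Gamma_0(\varepsilon)\times\begin{cases}\min\{\mu^{-1},\varepsilon^{-q/D}\},&q\ge d,\\ \min\{\mu^{-1/2},\varepsilon^{-1/4}\},&q=d-1,\\ 1,&q\le d-2.\end{cases}$$
*The bound already holds for $C^\infty$ objectives with uniformly bounded Hessians and additive normal noise.*

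*Proof.* Take $b,h,w,\gamma$ as in Lemma 3, and call the separated points $z_i=(\theta_i,x_i)$. Define
$$f_0(\theta;x)=\|x\|^2+\tfrac\kappa2\|\theta-\gamma(x)\|^2,\qquad\kappa=c_1b^{-2}.$$
The first two derivatives of $\gamma$ are $O(b)$ and $O(b^2)$. The second derivative of $f_0$ in a direction $(p,\zeta)$ is therefore
$$2\|\zeta\|^2+\kappa\|p-\gamma'\zeta\|^2-\kappa(\theta-\gamma)^\top\gamma''[\zeta,\zeta]\ \ge\ \tfrac\kappa2\|p\|^2+(2-Cc_1)\|\zeta\|^2.$$
For a small constant $c_1$, this gives $\nabla^2f_0\succeq\frac\kappa2I$. The gradient and Hessian of $f_0$ are bounded by constants.

Fix a smooth function $U$ with compact support in $\{\|z\|<1/2\}$ such that $U(z)=\theta^1$ for $\|z\|\le1/4$. Fix $\alpha\in(0,1/8]$ with $\alpha\|\nabla^2U\|\le1/4$ everywhere, and put
$$u_i(z)=\alpha\kappa(\rho w)^2\,U\Big(\frac{z-z_i}{\rho w}\Big).$$
The supports are disjoint, so $\nabla^2f_s\succeq\frac\kappa4I$ for every $s$. Also
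$$|u_i|+\|\nabla u_i\|\lesssim\kappa w\asymp h/b.$$

For $\|\theta-\theta_i\|\le\rho w/4$,
$$f_s(\theta;x_i)=\|x_i\|^2+\tfrac\kappa2\|\theta-\theta_i\|^2+s_i\alpha\kappa\rho w\,(\theta^1-\theta_i^1).$$
By convexity, the optimal decision at $x_i$ is obtained from $\theta_i$ by subtracting $s_i\alpha\rho w$ from its first coordinate. Any decision with $s_i(\theta^1-\theta_i^1)\ge0$ consequently has gap at least $\frac\kappa8(\alpha\rho w)^2\asymp h^2$.

Multiply all $f_s$ by a constant so that $\|\nabla f_s\|\le1/2$. Assumption 1 then holds whenever $\mu\le\mu_0b^{-2}$, for a constant $\mu_0$. Choose $h\asymp\sqrt\varepsilon$ so that the gap above exceeds $2\varepsilon$. Since $b\le1/h$, we have $N\gtrsim h^{-r}$, and Lemma 2 yields
$$\Gamma^*(\varepsilon,\mu)\gtrsim h^{-d}b^{r-d}\,(b/h)^2\log(1/h)\asymp\Gamma_0(\varepsilon)\,b^{2+r-d}.$$
If $q\le d-2$, take $b=1$. Otherwise take
$$b=\Big\lfloor\min\big\{\sqrt{\mu_0/\mu},\ h^{-q/(q+r)}\big\}\Big\rfloor.$$
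Both choices satisfy $\mu\le\mu_0b^{-2}$ and $b^rw^q\le1$, and they give the stated bounds. ∎

**Corollary 1.** *Uniformly in $\mu\in[0,\mu_0]$,*
$$\Gamma^*(\varepsilon,\mu)\asymp\begin{cases}\Gamma_0(\varepsilon)\min\{\mu^{-1},\varepsilon^{-q/(d+q)}\},&q\ge d\text{ and }d+q\ge3,\\ \Gamma_0(\varepsilon),&d\ge2q+3.\end{cases}$$
*Up to powers of $\log(1/\varepsilon)$, the first formula also holds for $d=q=1$ and the second for $d=2q+2$. For every $(d,q)$ and fixed $\mu\in(0,\mu_0]$, the order in $\varepsilon$ is $\Gamma_0(\varepsilon)$.*

The corollary and Theorem 2 have two consequences for the rate $\Gamma^{-2/(d+2)}$, both up to logarithms. First, under strong convexity this rate needs no smoothness, and a bounded Hessian does not improve it. The faster rates of Lin et al. rest on higher derivatives or on a parametric model.

Second, without strong convexity the rate survives if $d\ge2q+2$ and fails if $d\le q+1$. For $q\ge d$ it is replaced by
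$$\Gamma^{-2/\left(d+2+\frac{2q}{d+q}\right)}.$$

### 4.3. Discussions

Algorithm 1 reads covariate sensitivities, adapts its runs, and moves its covariates. The next result, proved in Appendix C, bounds the cost of giving up each feature.

**Proposition 4.** *Let $0\le\mu\le\mu_0$, after decreasing $\mu_0$ if necessary. Suppose that an algorithm achieves (2) on the whole class.*

*(i) If it observes only $F$ and the decision part of $G$, then $\Gamma\gtrsim\Gamma_0(\varepsilon)\min\{\mu^{-1},\varepsilon^{-1}\}$.*

*(ii) If the locations of all its runs are fixed in advance, then $\Gamma\gtrsim\Gamma_0(\varepsilon)\,\varepsilon^{-q/2}$.*

*(iii) If it simulates only at $n$ covariates fixed in advance, then $n\gtrsim\varepsilon^{-d}$, whatever its budget.*

Part (i) is the product of $\varepsilon^{-d/2}$, the cost of one problem, and a logarithm. It applies to every solver, smoother and allocation rule that uses the information in Lin et al., including warm starts. At $\mu=0$, covariate sensitivities save a factor $\varepsilon^{-d/(d+q)}$ in the first regime of Corollary 1 and a factor $\varepsilon^{-1}$ in the second.

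Part (ii) applies to PTO with a fixed design, even when the surrogate uses all gradients. That approach is polynomially suboptimal whenever $d+q\ge3$. Theorem 1(b) combines the two paradigms. It tabulates $f$ on a coarse grid of $\mathcal Z$, as PTO would, and each offline problem of OTP then needs only short links to that grid.

Part (iii) shows that, without smoothness, a quasi-uniform design needs the square of the number of solutions stored by Algorithm 1.

## 5. The Newsvendor Example

In the test problem of Lin et al., the demand for product $i$ can be written as
$$R_i(x)=\sum_jw_{ij}x_j(1+\chi_j)+\chi_i',$$
where the normal variables $\chi_j$ and $\chi_i'$ do not depend on $x$. The cost is a sum of convex piecewise linear functions of $\theta_i-R_i(x)$. It is jointly convex on every sample path, and its pathwise subgradient is sub-Gaussian.

After rescaling, Assumptions 1 and 2 hold with $\mu=0$ on any box of order quantities. They continue to hold for bounded discrete noise, where the objective has kinks and the optimal order need not be unique.

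Table 1 evaluates our bounds at three of the dimension pairs used by Lin et al. Its entries are worst-case exponents over our class, not experimental results.

**Table 1.** Exponent of $1/\varepsilon$ in the budget when $\mu=0$.

| $(d,q)$ | Minimax | No covariate sensitivities | Fixed design |
|---|---|---|---|
| $(2,5)$ | $19/7$ | $\ge3$ | $\ge9/2$ |
| $(10,25)$ | $47/7$ | $\ge7$ | $\ge37/2$ |
| $(50,5)$ | $26$ | $\ge27$ | $\ge57/2$ |

Their remaining pair, $(10,5)$, lies in the range we leave open. The newsvendor cost separates by product, however, so Theorem 1(c) applies to each product with $q=1$ and gives the exponent 6.

## 6. Conclusion

Joint convexity allows OTP to work without a smooth or single-valued optimal-solution function. Covariate sensitivities then allow the offline problems to share simulation effort. We have determined the resulting minimax budget for $q\ge d$ and for $d\ge2q+2$, up to constants except in two boundary cases.

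Two questions remain. The first is the dependence on $\mu$ when $q<d\le2q+1$. The second is practical: our nets have up to $(CD)^D$ points for an absolute constant $C$, and an implementation would need a local solver with moderate dependence on the dimension.

## Appendix A. The Optimality Gap of the Predicted Solution

*Proof of Proposition 1.* Suppose that $y^j=-2$. Replacing $x_y^j$ by 0 raises $f$ by at most $x_y^j$ and lowers the quadratic term of $\Psi_y$ by at least $2x_y^j$. Hence $x_y^j\le\delta$. Similarly, $y^j=3$ implies $x_y^j\ge1-\delta$.

Let $\lambda_y(t)$, for $t\in[-2,3]^d$, be the multilinear interpolation weights of the grid. They are continuous, nonnegative and sum to one, and
$$\sum_y\lambda_y(t)\|y-t\|^2\le dh^2/4.$$
When $t$ lies on a face of the cube, only grid points on that face have positive weight.

Fix $x\in[\delta,1-\delta]^d$. The $j$th coordinate of $\sum_y\lambda_y(t)x_y-x$ is nonpositive on the face $t^j=-2$ and nonnegative on the face $t^j=3$. By the Poincaré–Miranda theorem, a continuous map with these signs has a zero $t$. Thus (3) is feasible.

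At this $t$, put $\Delta_y=x_y-x$, so that $\sum_y\lambda_y(t)\Delta_y=0$. Half the objective of (3) equals
$$\sum_y\lambda_y(t)\big\{(y-x)^\top\Delta_y-\tfrac12\|\Delta_y\|^2\big\}=\sum_y\lambda_y(t)\big\{(y-t)^\top\Delta_y-\tfrac12\|\Delta_y\|^2\big\}.$$
This is at most $\frac12\sum_y\lambda_y(t)\|y-t\|^2\le dh^2/8$.

Comparing $(\theta_y,x_y)$ with an optimal decision at $x$ gives
$$f(\theta_y;x_y)\le v(x)+\delta+\tfrac12\big(\|x-y\|^2-\|x_y-y\|^2\big).$$
Average this inequality with the optimal weights of (3). Joint convexity yields
$$f(\hat\theta(x);x)\le v(x)+\delta+dh^2/8.$$
Finally, the gap of a fixed decision is 2-Lipschitz in $x$, and every covariate is within $\sqrt d\,\delta$ of $[\delta,1-\delta]^d$. ∎

## Appendix B. The Sets of Inexact Solutions

### B.1. Proof of Lemma 1

Let $z^*=(\theta^*,x^*)$ minimize $\Psi_y$. The function $\Psi_y-\frac12\|x\|^2-\frac\mu2\|\theta\|^2$ is convex, so
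$$e_y(z)\ge\tfrac12\|x-x^*\|^2+\tfrac\mu2\|\theta-\theta^*\|^2.$$
This gives (ii), since $\mu\le1$. It also gives
$$\begin{aligned}e_y(z)&=\Psi_{y'}(z)-\Psi_{y'}(z^*)+(y'-y)^\top(x-x^*)\\&\le e_{y'}(z)+\|y-y'\|^2+\tfrac14\|x-x^*\|^2\\&\le e_{y'}(z)+\|y-y'\|^2+\tfrac12e_y(z),\end{aligned}$$
which is (i). For (iii), convexity implies $(1-t)z^*+tS_y(\delta)\subset S_y(t\delta)$. ∎

### B.2. Proof of Proposition 2

The oscillation of $\Psi_y$ on $\mathcal Z$ is at most $\sqrt D+9d/2\le\delta_0$. Hence (5) holds at level 0.

Suppose that (5) holds at a node $(k,y)$. Then $Q$ has nonempty interior, because $S_y(\delta_k)$ does. Let $y'$ be a child, and write $\delta'=\delta_k/4$ and $S'=S_{y'}(\delta'/4)$. By (4) and Lemma 1(i),
$$S_{y'}(\delta')\subset S_y(\delta_k)\subset S_{y'}(10\delta').\tag{9}$$
The first inclusion and (5) give $S'\subset z_0+16B$. The second and Lemma 1(iii) show that $S'$ contains a translate of $Q/40$.

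The Minkowski–Radon inequality states that a convex body $Q\subset\mathbb R^D$ with centroid at the origin satisfies $-Q\subset DQ$. Thus $Q$ contains a translate of $B/(D+1)$. Consequently $z_c+8\eta B\subset S'$ for some point $z_c$.

For any $z\in S'$, let $m=(z+z_c)/2$. By convexity, $m+4\eta B\subset S'$. Some net point lies in $m+\eta B$. That point is retained in Step 1, and its test point lies in
$$m+2\eta B\subset S'.\tag{10}$$

Shift the estimates by a common constant so that they approximate $e_{y'}$ to within $\delta'/8$. By (10), the smallest estimate lies in $[-\delta'/8,3\delta'/8]$. Every test point in $S'$ has estimate at most $3\delta'/8$, so Step 4 keeps it. Conversely, every kept point satisfies
$$e_{y'}\le3\delta'/8+\delta'/2+\delta'/8=\delta'.$$
The new polytope $Q'$ therefore lies in $S_{y'}(\delta')$.

For a compact convex set $E$, let $W_E(u)=\max_{z,z'\in E}u^\top(z-z')$, which is the support function of $E-E$. Apply (10) to two points that attain $W_{S'}(u)$. Using $W_{S'}\ge8\eta W_B$ and Lemma 1(iii), we obtain
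$$W_{Q'}\ge\tfrac12W_{S'}-2\eta W_B\ge\tfrac14W_{S'}\ge\tfrac1{16}W_{S_{y'}(\delta')}.$$
This is the second inclusion in (5). ∎

### B.3. Proof of Proposition 3

The nodes of levels at most $k$ have $O(2^{kd})$ test points in total. It therefore suffices to fix a node $(k,y)$ and count the cubes that contain test points of its strict descendants. Write $S=S_y(\delta_k)$ and $B^*=S-S$.

Each such test point is generated from the polytope $Q$ of a node $(l,y'')$ in the subtree of $(k,y)$, where $k\le l<K$. Iterating (9) gives $Q\subset S$. Hence all these test points lie in
$$S+17B^*,\tag{11}$$
which is contained in a translate of $18B^*$.

By (4) and the triangle inequality, $\|y-y''\|\le\sqrt{\delta_k}$. Lemma 1(i) then gives $S\subset S_{y''}(4\delta_k)$. By Lemma 1(iii) and (5), the body $B=Q-Q$ satisfies
$$B\supset\frac{\delta_l}{64\,\delta_k}B^*\supset\frac{4^{k-K}}{16}B^*.\tag{12}$$

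Consider the conversion of a net point $z$ in Step 2. If the search stops at a level $k'\ge k$, the test point repeats a decision already used by a strict descendant of $(k,y)$.

Otherwise the test point lies in $z+t_{k-1}\eta B$, while all those earlier decisions lie outside $\pi(z+t_k\eta B)$. Its decision is then at distance at least $(t_k-t_{k-1})\eta$ from each of them, in the norm with unit ball $\pi B$.

Since $t_k-t_{k-1}\ge(K-k+2)^{-2}$, inclusion (12) shows that distinct decisions are separated by $c\,4^{k-K}(K-k+2)^{-2}$ in the norm with unit ball $\pi B^*$. By (11) and comparison of volumes in $\mathbb R^q$, there are at most $C4^{q(K-k)}(K-k+2)^{2q}$ of them.

By (11) and Lemma 1(ii), the corresponding covariates lie in a ball of radius $C2^{-k}$. Each decision therefore accounts for a bounded number of cubes. Summing over the $O(2^{kd})$ nodes of level $k$ completes the proof. ∎

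## Appendix C. The Lower Bounds

### C.1. Proof of Lemma 2

Let $\hat s_i=1$ if $\hat\theta^1(x_i)<a_i$, and $\hat s_i=-1$ otherwise. Let $P_s$ be the law of the algorithm's history under $f_s$. By (2) and Markov's inequality, $P_s(\hat s=s)\ge1/2$.

Let $s^{(i)}$ be $s$ with its $i$th sign reversed, and let $T_i$ count the runs in the support of $u_i$. Each observation is normal, with a covariance that does not depend on $s$ and is bounded below by $cI$. This remains true when the covariate part of $G$ is withheld. The means under $s$ and $s^{(i)}$ differ by at most $2\sigma$, and they differ only on the support of $u_i$.

The chain rule for relative entropy, followed by data processing for the event $\{\hat s=s\}$, gives
$$C\sigma^2\,\mathbb E_sT_i\ge\mathrm{KL}(P_s\|P_{s^{(i)}})\ge\tfrac12\log\frac1{P_{s^{(i)}}(\hat s=s)}-\log2.$$
For fixed $s$, the events $\{\hat s=s^{(i)}\}$ are disjoint. After reindexing, the average of $P_{s^{(i)}}(\hat s=s)$ over $s$ and $i$ is therefore at most $1/N$. Averaging the display, and using Jensen's inequality and $\sum_iT_i\le\Gamma$, yields
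$$C\sigma^2\Gamma/N\ge\tfrac12\log N-\log2\ge\tfrac14\log N.\qquad∎$$

### C.2. Proof of Proposition 4

As in Theorem 2, each family below is multiplied by a constant so that its subgradients have norm at most $1/2$.

*(i)* Let $x_1,\dots,x_N$ form a grid of mesh $h\asymp\sqrt\varepsilon$, so that $N\asymp h^{-d}$. Let $\theta^\circ\in[1/4,3/4]^q$ and $1\le b\le1/h$. With $U$ and $\alpha$ as before, put
$$f_0=\|x\|^2+\frac{\|\theta-\theta^\circ\|^2}{2b^2},\qquad u_i=\alpha h^2\,U\Big(\frac{\theta-\theta^\circ}{bh},\frac{x-x_i}h\Big).$$
The supports are disjoint. The second derivative of $u_i$ in a direction $(p,\zeta)$ is at most $\frac14(b^{-2}\|p\|^2+\|\zeta\|^2)$ in absolute value. Hence Assumption 1 holds when $\mu\le\mu_0b^{-2}$.

At $x_i$, the perturbation shifts the first coordinate of the optimal decision by $-s_i\alpha bh$. A decision on the wrong side of $\theta^\circ$ has gap at least $ch^2$, which exceeds $2\varepsilon$ for a suitable $h$. Moreover, $|u_i|+\|\nabla_\theta u_i\|\lesssim h/b$. Lemma 2 gives $\Gamma\gtrsim\Gamma_0(\varepsilon)b^2$, and we take $b=\min\{\sqrt{\mu_0/\mu},1/h\}$.

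*(ii)* Use the same family with $b=1$. There are at least $ch^{-q}$ choices of $\theta^\circ$ at mutual distance at least $h$. For one of them, at most $C\Gamma h^q$ of the predetermined runs satisfy $\|\theta-\theta^\circ\|<h/2$. Since $|u_i|+\|\nabla u_i\|\lesssim h$, Lemma 2 gives $\Gamma h^q\gtrsim\Gamma_0(\varepsilon)$.

*(iii)* Some $x_0\in\mathcal X$ is at distance at least $\ell=cn^{-1/d}\le1$ from every design covariate. Put $t=\theta-(\frac12,\dots,\frac12)$ and
$$f_\pm=\tfrac12\|t\|^2+\max\Big\{\|x-x_0\|+\|t\|^2-\ell,\ \ \pm\sqrt\ell\,t^1-\tfrac\ell2\Big\}.$$
Both functions satisfy Assumption 1. When $\|x-x_0\|\ge\ell$, the first term in the maximum is strictly larger than the second. With the same additive noise, the observations therefore have the same law under both signs.

At $x_0$, we have $f_\pm\ge-\ell/2$ whenever $\pm t^1\ge0$. On the other hand, $f_\pm=-5\ell/8$ at $t=(\mp\sqrt\ell/2,0,\dots,0)$. Every decision thus has gap at least $\ell/8$ under one of the two signs. The expected gap is at least $\ell/16$ under one of them, so (2) forces $\ell\lesssim\varepsilon$. ∎
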